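# Combining Redundant Nuisance Estimates: Adaptive Orthogonal Estimators for Marginal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst can fit more nuisance functions than any one orthogonal signal needs, and does not know which fits are accurate. We study how to combine them when only their $L^2$ errors are restricted. Consider an average of a Lipschitz function of finitely many conditional means of $[0,1]$-valued variables, with nonatomic covariates. Suppose each nuisance is a smooth function of these means with nonvanishing gradient and convex level sets, as regressions are. Then one estimator attains the minimax risk at all error levels $\epsilon_j\ge1/n$ at once, up to a constant factor, a doubling of the levels, and an additive term of order $\sqrt{\log\log n/n}$. Any nuisance with a nonconvex level set, such as the conditional average treatment effect, breaks this guarantee for some estimand and collection of fits. For a binary treatment with overlap, we also give a simple signal for conditional marginal effects that reconciles the five fits used by two existing signals. Its bias bound is explicit and can be polynomially smaller than the bias of either. At interior laws, the bound is sharp for the average effect outside two specified regimes.

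## 1 Introduction

Researchers often ask how the effect of a treatment changes with a moderator, such as the strength of partisan identity. A flexible answer has two stages: machine learning supplies nuisance fits that form an *orthogonal signal*, and the signal is regressed on the moderator (Semenova and Chernozhukov, 2021; Kennedy, 2023). Zheng and Yin (n.d.) point out that the signal can be built from different ingredients. The augmented inverse propensity weighting signal (OE-AIPW) uses the propensity score and the two treatment-specific regressions. Their alternative (OE-CATE) uses the propensity score, the marginal outcome regression, and the conditional average treatment effect (CATE). Either may perform better. They leave the choice to the researcher and call for the study of other signals.

An analyst who runs both methods holds five fits of three unknown functions. This paper asks what the best use of such redundant fits is, and whether it can be found without knowing their errors. We work in the *structure-agnostic* model, which restricts only the $L^2$ error of each fit.

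First, we solve the problem for a general class of estimands: averages of Lipschitz functions of finitely many conditional means of $[0,1]$-valued variables. Suppose the covariates are nonatomic and the nuisances are regressions, or more generally smooth functions with nonvanishing gradient and convex level sets. Then a single estimator matches the best estimator that is told the error levels within a factor of two. The loss is a constant factor and an additive $\sqrt{\log\log n/n}$ term. The fits may be redundant and mutually inconsistent, and the estimand need not be differentiable or doubly robust.

Second, convexity of level sets is exactly the dividing line. Any nuisance without it can make adaptation impossible. The CATE is such a nuisance, so a very accurate CATE fit cannot be fully exploited by an analyst who does not know that it is accurate.

Third, for a binary treatment with overlap and a bounded outcome, we construct a simple reconciled signal from the five fits. Its bias depends on the distribution of the effect size and can be polynomially smaller than that of both existing signals. We prove a matching lower bound for the average effect at interior laws, with two qualifications:

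- If the CATE fit is more accurate than both treatment-specific fits, optimality is among estimators that remain accurate when the propensity fit is exact.
- If the marginal regression is the most accurate of the four outcome fits, we require the propensity score to stay away from $1/2$.

Section 2 defines the problem and reviews earlier work. Section 3 presents the estimators and their theory. Section 4 evaluates the rates in examples, and Section 5 concludes. Proofs are in the appendices.

## 2 The Estimation Problem

### 2.1 Definition

We observe a treatment $W\in\{0,1\}$, an outcome $Y\in[0,1]$, and covariates $V=(X,Z)$, where $X$ is the moderator. Write
$$e(v)=\mathbb E[W|V=v],\quad \mu_w(v)=\mathbb E[Y|W=w,V=v],\quad m(v)=\mathbb E[Y|V=v].$$
These functions and the CATE $\tau$ satisfy
$$\tau=\mu_1-\mu_0,\qquad m=\mu_0+e\tau. \tag{2.1}$$
We assume $c\le e\le1-c$ for a known $c\in(0,1/4]$. Under unconfoundedness, the conditional marginal effect is $g(x)=\mathbb E[\tau(V)|X=x]$. A kernel or sieve second stage targets weighted averages $\mathbb E[\omega(X)\tau(V)]$. Subgroup effects and the average effect have the same form.

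Throughout, $\|\cdot\|$ is the $L^2(P_V)$ norm. First-stage fits come from an independent sample and are treated as fixed.

### 2.2 Existing Signals

Let $\Delta$ denote fit minus truth. The signal of Robins, Rotnitzky and Zhao (1994) is
$$\Lambda(\hat e,\hat\mu)=\hat\mu_1-\hat\mu_0+\frac{W-\hat e}{\hat e(1-\hat e)}(Y-\hat\mu_W),$$
and its conditional bias is
$$\mathbb E[\Lambda(\hat e,\hat\mu)|V]-\tau=\Delta e\Big(\frac{\Delta\mu_1}{\hat e}+\frac{\Delta\mu_0}{1-\hat e}\Big). \tag{2.2}$$
OE-CATE is the same formula with $\hat m+(w-\hat e)\hat\tau$ in place of $\hat\mu_w$. Substituting in (2.2), its conditional bias is
$$\frac{\Delta e}{\hat e(1-\hat e)}\big\{\Delta m+(1-2\hat e)\Delta\tau-\tau\,\Delta e\big\}. \tag{2.3}$$
The last term contains $(\Delta e)^2$. The product condition quoted in the main text of Zheng and Yin does not control it in general. Section 4 shows that this term reflects a real limit of their three fits.

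### 2.3 Existing Optimality and Selection Results

Balakrishnan, Kennedy and Wasserman (2023) introduced the structure-agnostic model and proved that first-order estimators are optimal for several functionals. Jin and Syrgkanis (2024, 2025) did so for treatment effects and for a broad class of functionals with two nuisance errors. Their class includes continuous treatments, which ours does not. These results concern a prescribed, nonredundant set of nuisances. Faster rates are available with smoothness (Kennedy et al., 2024) or access to the learner's function class (Gu et al., 2026; Hu and Simchi-Levi, 2026). Those are different models.

A second literature selects or aggregates several fits of the *same* propensity score or outcome regression (van der Laan, Polley and Hubbard, 2007; Han and Wang, 2013; Cui and Tchetgen Tchetgen, 2024; Dagdoug and Haziza, 2026). Our fits estimate *different* functions tied together by identities such as (2.1), and our benchmark is the best of all estimators.

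Our tools have classical sources. Duality between lower bounds and affine estimators comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009), and, for mixing distributions, Polyanskiy and Wu (2019). Combining pairwise affine estimators follows Cai and Low (2005) and Juditsky and Nemirovski (2020). The fine-partition argument goes back to Robins and Ritov (1997). Convex level sets are the standard criterion for a quantity to be learnable by minimizing a loss (Osband, 1985; Steinwart et al., 2014).

## 3 Adaptive Orthogonal Estimators

### 3.1 Assumptions

**Assumption 1 (Estimand).** *We observe $n\ge16$ independent copies of $(V,S)$, where $S$ lies in the probability simplex of $\mathbb R^k$. The vector $p(v)=\mathbb E[S|V=v]$ lies in a known compact convex subset $\mathcal K$ of the simplex. The target is $\psi=\mathbb E[F(V,p(V))]$, where $F$ is known and measurable and, for a known measurable $L(v)\le1$,*
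$$|F(v,p)|\le L(v),\qquad |F(v,p)-F(v,p')|\le L(v)\|p-p'\|_1 .$$

The treatment problem corresponds to $S=(WY,\,W(1-Y),\,(1-W)Y,\,(1-W)(1-Y))$ and $\mathcal K=\{c\le e\le1-c\}$, with $F$ a constant multiple of $\omega(x)\tau$. Any finite list of $[0,1]$-valued variables can be coded by such products. Our lower bounds use only laws on the vertices of the simplex, so the coding loses nothing. Nonsmooth targets such as $\mathbb E[\max(\mu_0,\mu_1)]$ are allowed.

**Assumption 2 (Fits).** *For $j=1,\dots,J$, the nuisance $\phi_j:\mathcal K\to[-1,1]$ is continuous, and $\hat\phi_j(v)\in\phi_j(\mathcal K)$ is a given measurable fit of $\phi_j(p(v))$.*

Put $d_j(v,p)=(\phi_j(p)-\hat\phi_j(v))^2$. Fix the covariate law $P_V$ and error levels $\epsilon=(\epsilon_1,\dots,\epsilon_J)$ with $\epsilon_j\ge1/n$. Let $\mathcal P(\epsilon)$ contain all laws with this covariate distribution and $\mathbb E\,d_j(V,p(V))\le\epsilon_j^2$ for every $j$. The minimax risk is
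$$R_n(\epsilon)=\inf_T\sup_{P\in\mathcal P(\epsilon)}\mathbb E_P|T-\psi(P)| .$$
The competitor $T$ may use $\epsilon$ and $P_V$. Our estimators use neither.

### 3.2 Orthogonal Estimator Based on a Max–Min Rule (OE-MM)

#### 3.2.1 Signals

The difficulty of the problem is measured by
$$\rho(\epsilon)=\sup\big|\mathbb E[F(V,Q)-F(V,\bar Q)]\big| . \tag{3.1}$$
The supremum is over $\mathcal K$-valued random vectors $(Q,\bar Q)$, defined jointly with $V$, such that
$$\mathbb E[Q|V,\bar Q]=\bar Q,\qquad \mathbb E\,d_j(V,Q)\le\epsilon_j^2\ \text{ for all }j .$$
This is the largest change in the target that can come from heterogeneity the fits have missed.

For a probability measure $\pi$ on $\mathcal K$, write $\bar\pi$ for its mean. For $\lambda\in[0,\infty)^J$, define
$$\gamma_\lambda^\pm(v)=\sup_\pi\Big\{\pm\Big(\int F(v,p)\,d\pi-F(v,\bar\pi)\Big)-\sum_j\lambda_j\int d_j(v,p)\,d\pi\Big\},$$
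$$M_\lambda^\pm(v,p)=\gamma_\lambda^\pm(v)+\sum_j\lambda_jd_j(v,p).$$
Each $\lambda$ is a guess about which fits deserve trust. Any two guesses can be accommodated by one bounded signal.

**Lemma 1 (Sandwich).** *For all $\lambda,\lambda'$ there is a measurable $\ell_{\lambda\lambda'}(v)\in\mathbb R^k$ with $\|\ell_{\lambda\lambda'}(v)\|_\infty\le3L(v)$ and*
$$F(v,p)-M^+_\lambda(v,p)\le\ell_{\lambda\lambda'}(v)^\top p\le F(v,p)+M^-_{\lambda'}(v,p)\quad\text{for all }p\in\mathcal K .$$

Let $\mathcal G=\{2^i:i\in\mathbb Z,\ |i|\le2\log_2n+2\}^J$. The estimator is
$$\hat\psi=\max_{\lambda\in\mathcal G}\ \min_{\lambda'\in\mathcal G}\ \frac1n\sum_{i=1}^n\ell_{\lambda\lambda'}(V_i)^\top S_i . \tag{3.2}$$

#### 3.2.2 Statistical Properties

Put $\delta_n=J\log\log n/n$.

**Theorem 1 (Oracle Inequality).** *Under Assumptions 1 and 2, for every $\epsilon$ and every $P\in\mathcal P(\epsilon)$,*
$$\mathbb E_P|\hat\psi-\psi|\le\rho(\sqrt2\,\epsilon)+C\big(\|L\|\sqrt{\delta_n}+\delta_n\big),$$
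*where $C$ is a universal constant.*

One may take $\epsilon_j$ to be the actual error of fit $j$, rounded up to $1/n$ if smaller. The bound therefore holds law by law.

Call a nuisance *flat* if it extends to a $C^1$ function, with nonvanishing gradient and convex level sets, on a convex open neighborhood of $\mathcal K$ in the affine hull of the simplex. The regressions $e,\mu_0,\mu_1,m$ are flat, since their level sets are sections of hyperplanes.

**Theorem 2 (Adaptation).** *Suppose Assumptions 1 and 2 hold and $P_V$ is nonatomic.*

*(a) If every $\phi_j$ is flat, there is a constant $C_0$, depending only on $\mathcal K$ and the $\phi_j$, such that whenever $\mathcal P(\epsilon)$ is nonempty,*
$$\sup_{P\in\mathcal P(\epsilon)}\mathbb E_P|\hat\psi-\psi|\le2C_0^2\,R_n(2\epsilon)+C\big(\|L\|\sqrt{\delta_n}+\delta_n\big).$$

*(b) Let $\phi$ be a Lipschitz nuisance with a nonconvex level set in $\mathcal K$. Take the nuisances to be $\phi$ and the coordinates of $p$, and take $F$ proportional to $\phi$. There are fits, and levels $\epsilon,\epsilon'$, for which $R_n(2\epsilon)$ and $R_n(2\epsilon')$ are $O(1/n)$, while every estimator has worst-case risk bounded below by a positive constant on $\mathcal P(\epsilon)\cup\mathcal P(\epsilon')$.*

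Part (a) holds for every configuration of fits. It identifies (3.1) as the minimax rate, up to the stated slack, and shows that the rate is attained adaptively.

Part (b) applies to the CATE. The points $e=\mu_0=\mu_1=1/4$ and $e=\mu_0=\mu_1=3/4$ both have $\tau=0$, while their average in $\mathcal K$ has $\tau=1/4$. The nonconvexity is just confounding.

### 3.3 Orthogonal Estimator Based on Reconciled Fits (OE-R)

#### 3.3.1 Motivation and Construction

We return to the five fits
$$\hat e\in[c,1-c],\qquad \hat\mu_0,\hat\mu_1,\hat m\in[0,1],\qquad \hat\tau\in[-1,1].$$
Both existing signals take $\hat e$ as given. But (2.1) gives $e=(m-\mu_0)/\tau$, so the outcome fits carry information about the propensity score wherever the effect is not small. The same identity passes propensity errors on to OE-CATE in proportion to $|\tau|$. The best signal should therefore change with the size of the effect.

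*Outcome candidates.* Any two of $\hat\mu_0,\hat\mu_1,\hat\tau,\hat m$ determine a pair $(\tilde\mu_0,\tilde\mu_1)$ through (2.1), with $\hat e$ in place of $e$. Truncating to $[0,1]$ gives six candidates.

*Propensity candidates.* Each of the three outcome candidates that do not use $\hat m$ gives an *implied propensity score*
$$\tilde e=\frac{\hat m-\tilde\mu_0}{\tilde\mu_1-\tilde\mu_0},$$
truncated to $[c,1-c]$ and set to $1/2$ when the denominator vanishes. Together with $\hat e$, this gives four candidates.

*Strata.* Let $I=\lceil\log_2n\rceil$. Round each of $|\hat\tau|$, $|\hat m-\hat\mu_0|$ and $|\hat\mu_1-\hat m|$ up to the set $\{1,1/2,\dots,2^{-I}\}$. The three rounded values define at most $H=(I+1)^3$ strata.

*Selection.* Take a validation sample of size $n$. In each stratum, choose the propensity candidate minimizing $\sum(W_i-\tilde e(V_i))^2$ and the outcome candidate minimizing $\sum(Y_i-\tilde\mu_{W_i}(V_i))^2$. Call the resulting functions $\check e$ and $\check\mu$. The reconciled signal is $\check\Lambda=\Lambda(\check e,\check\mu)$, evaluated on an independent sample of size $n$.

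#### 3.3.2 Theoretical Analysis

Write the levels as $\epsilon=(q,\epsilon_{\mu_0},\epsilon_{\mu_1},\epsilon_\tau,\epsilon_m)$, where $q$ belongs to $\hat e$. Sort $\epsilon_{\mu_0},\epsilon_{\mu_1},\epsilon_\tau$ as $s_1\le s_2\le s_3$, and set
$$a=s_2,\qquad b=\max(s_1,\epsilon_m).$$
Thus $a$ is the accuracy of the best pair of outcome fits without $\hat m$, and $b$ is that of the best pair with $\hat m$.

Fix a reference law $P^*\in\mathcal P(\epsilon)$, and mark its nuisances with a star. Let $\mathcal F$ be the set of measurable functions $f,h$ of $v$ with
$$0\le f,h\le1,\qquad\|f\|\le q,\qquad\|h\|\le a,\qquad\big\|h-|\tau^*|f\big\|\le b. \tag{3.3}$$
Define
$$B=\sup_{\mathcal F}\mathbb E[fh],\qquad D=\sup_{\mathcal F}(\|f\|+\|h\|).$$
The functions $f$ and $h$ represent the propensity and outcome errors that remain after reconciliation. Dropping the last constraint in (3.3) gives the usual product $qa$.

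**Theorem 3 (Oracle Equivalence).** *Let $\Lambda_i$ be the signal computed from the true nuisances. Let $w_1,\dots,w_n\in[-1,1]$ depend only on the moderators in the evaluation sample. For every $P\in\mathcal P(2\epsilon)$,*
$$\mathbb E_P\Big|\frac1n\sum_{i=1}^nw_i(\check\Lambda_i-\Lambda_i)\Big|\le C\Big(B+D\sqrt{H/n}+H/n\Big), \tag{3.4}$$
*where $C$ depends only on $c$.*

A kernel or sieve estimate of $g(x)$ has the form $n^{-1}\sum w_i\check\Lambda_i$. After rescaling the weights, it differs from its oracle version by $O_p(\max_i|w_i|)$ times the right side of (3.4). In particular, the estimator of the average effect is asymptotically linear with the efficient influence function if $\sqrt nB\to0$ and $D\sqrt H\to0$.

**Theorem 4 (Sharpness).** *Let $P_V$ be nonatomic, $2c\le e^*\le1-2c$, and $c\le\mu_0^*,\mu_1^*\le1-c$. If $\epsilon_m<s_1$, assume also that $|e^*-1/2|\ge c$. There is a law $\bar P$, with the covariate distribution and propensity score of $P^*$, such that every estimator $T$ of $\psi=\mathbb E[\tau(V)]$ satisfies, at every sample size,*
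$$\mathbb E_{\bar P}|T-\psi(\bar P)|+\sup_{P\in\mathcal P(2\epsilon)}\mathbb E_P|T-\psi(P)|\ge c'B .$$
*Here $c'>0$ depends only on $c$. If $\epsilon_\tau\ge\min(\epsilon_{\mu_0},\epsilon_{\mu_1})$, then $\bar P\in\mathcal P(2\epsilon)$, and hence $R_n(2\epsilon)\ge c'B/2$.*

To interpret the case of small $\epsilon_\tau$, let the fits equal the nuisances of $P^*$. Then $\hat e$ is exact under $\bar P$. So an estimator whose risk is uniformly $o(B)$ when $\hat e$ is exact has worst-case risk of order at least $B$ on $\mathcal P(2\epsilon)$. This holds even if $\epsilon_\tau=1/n$, when averaging $\hat\tau$ would be nearly perfect. Complete reliance on a CATE fit is incompatible with protection from a correct propensity score.

### 3.4 Summary of the Algorithm

**Algorithm 1 (OE-R).**

*Step 1.* Fit $e,\mu_0,\mu_1,m,\tau$ by any methods. An unavailable fit may be replaced by a constant.

*Step 2.* Form the candidates and strata of Section 3.3.1. On the validation sample, select a propensity candidate and an outcome candidate within each stratum.

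*Step 3.* On the evaluation sample, regress $\check\Lambda$ on the moderators. Swap the validation and evaluation samples, and average the two results.

OE-R needs only ten sums of squares per stratum. OE-MM uses $|\mathcal G|^2$ signals and is intended as a general optimality result rather than a practical algorithm.

## 4 Analytical Examples

**Corollary 1.** *Suppose all levels are at most one.*

*(i) If $t\le|\tau^*|\le2t$ for some $t\ge0$, then, with $1/0=\infty$,*
$$B\asymp\min\{qa,\ q(b+tq),\ a(a+b)/t\}.$$

*(ii) Suppose the four outcome levels equal $\varepsilon$, and $P(|\tau^*|\le t)\asymp t^\nu$ for $0<t\le1$, where $\nu>0$. Then*
$$B\asymp\varepsilon\min\{q,\varepsilon^{\nu/(\nu+2)}\},\qquad D=O(\varepsilon^{\nu/(\nu+2)}).$$
*The upper bounds need only $P(|\tau^*|\le t)=O(t^\nu)$.*

*(iii) If $\tau^*$ equals $0$ or $1/2$ with equal probability, and $b\le a\le q$, then $B\asymp qb+a^2$.*

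**Three signals.** The terms in (i) correspond to OE-AIPW, to OE-CATE, and to a third signal based on the implied propensity score. When the effect is zero, as in the motivating example of Zheng and Yin, $B\asymp q\min(a,b)$, and the third signal adds nothing.

With only their three fits, we have $a=1$ and $B\asymp q(b+tq)$. Under the conditions of Theorem 4, the squared propensity error in (2.3) is then unavoidable for estimators that stay accurate when $\hat e$ is exact.

**Beating both signals.** In (ii), at a law satisfying the interior conditions of Theorem 4, the minimax risk is of order $\varepsilon\min\{q,\varepsilon^{\nu/(\nu+2)}\}$ whenever this exceeds $\sqrt{H/n}$. Each existing signal can have bias of order at least $q\varepsilon$. To see this, shift $\hat e$ by a constant of order $q$, shift $\hat\mu_0,\hat\mu_1,\hat m$ by constants of order $\varepsilon$ with suitable signs, and apply (2.2) and (2.3).

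For example, suppose the CATE has a bounded density, so that $\nu=1$. Then OE-R is efficient for the average effect when $\varepsilon=o(n^{-3/8})$, with no consistent propensity fit supplied. By (i), if $|\tau^*|$ stays between $t$ and $2t$ for a fixed $t>0$, then $\varepsilon=o(n^{-1/4})$ suffices.

**Why stratify.** In (iii), take $q=n^{-0.125}$, $a=n^{-0.26}$ and $b=n^{-0.4}$. Then $B=o(n^{-1/2})$, while the bounds for OE-AIPW and OE-CATE are no better than $n^{-0.385}$ and $n^{-0.25}$. The gain comes from using $\hat m$ as an outcome fit where the effect vanishes, and as a source of propensity information elsewhere.

## 5 Concluding Remarks

Choosing between orthogonal signals is a special case of combining redundant nuisance fits. For flat nuisances, the optimal combination can be learned from the data, up to the slack in Theorem 2. For the CATE this is not fully possible, and Theorems 3 and 4 quantify what remains attainable.

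Our lower bounds concern averages in the structure-agnostic model. We do not claim minimax optimality over smoothness classes for the whole curve $g$. We also leave open whether the $\log\log n$ factor is necessary, and the explicit rate in the balanced case excluded from Theorem 4. The results are theoretical, and we report no simulations.

## References

Balakrishnan, S., E. H. Kennedy and L. Wasserman. 2023. "The fundamental limits of structure-agnostic functional estimation." arXiv:2305.04116.

Cai, T. T. and M. G. Low. 2005. "On adaptive estimation of linear functionals." *Annals of Statistics* 33:2311–2343.

Cui, Y. and E. J. Tchetgen Tchetgen. 2024. "Selective machine learning of doubly robust functionals." *Biometrika* 111:517–535.

Dagdoug, M. and D. Haziza. 2026. "A debiased machine learning single-imputation framework for item nonresponse in surveys." arXiv:2611.01485.

Donoho, D. L. and R. C. Liu. 1991. "Geometrizing rates of convergence, II." *Annals of Statistics* 19:633–667.

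Gu, Y., Q. Yin, T. Cai and J. Fan. 2026. "Optimally taming biases in black-box models for efficient semiparametric estimation." arXiv:2606.06368.

Han, P. and L. Wang. 2013. "Estimation with missing data: Beyond double robustness." *Biometrika* 100:417–430.

Hu, H. and D. Simchi-Levi. 2026. "Sharp structure-agnostic minimax risk for partial linear models." arXiv:2609.07997.

Jin, J. and V. Syrgkanis. 2024. "Structure-agnostic optimality of doubly robust learning for treatment effect estimation." arXiv:2402.14264.

Jin, J. and V. Syrgkanis. 2025. "Sharp structure-agnostic lower bounds for general functional estimation." arXiv preprint.

Juditsky, A. and A. Nemirovski. 2009. "Nonparametric estimation by convex programming." *Annals of Statistics* 37:2278–2300.

Juditsky, A. and A. Nemirovski. 2020. "Near-optimal recovery of linear and N-convex functions on unions of convex sets." *Information and Inference* 9:423–453.

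Kennedy, E. H. 2023. "Towards optimal doubly robust estimation of heterogeneous causal effects." *Electronic Journal of Statistics* 17:3008–3049.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman. 2024. "Minimax rates for heterogeneous causal effect estimation." *Annals of Statistics* 52:793–816.

Osband, K. 1985. *Providing Incentives for Better Cost Forecasting.* PhD thesis, University of California, Berkeley.

Polyanskiy, Y. and Y. Wu. 2019. "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

Robins, J. M. and Y. Ritov. 1997. "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models." *Statistics in Medicine* 16:285–319.

Robins, J. M., A. Rotnitzky and L. P. Zhao. 1994. "Estimation of regression coefficients when some regressors are not always observed." *Journal of the American Statistical Association* 89:846–866.

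Semenova, V. and V. Chernozhukov. 2021. "Debiased machine learning of conditional average treatment effects and other causal functions." *Econometrics Journal* 24:264–289.

Steinwart, I., C. Pasin, R. Williamson and S. Zhang. 2014. "Elicitation and identification of properties." *Conference on Learning Theory*.

van der Laan, M. J., E. C. Polley and A. E. Hubbard. 2007. "Super learner." *Statistical Applications in Genetics and Molecular Biology* 6(1).

Zheng, L. and W. Yin. n.d. "A robust estimation approach for conditional marginal effects with binary treatments." Manuscript.

## Appendix A: Proofs for Section 3.2

The objective defining $\gamma^\pm_\lambda$ is weakly continuous in $\pi$, so the supremum can be restricted to a fixed countable dense set. Hence $\gamma_\lambda^\pm$ is measurable, and near-maximizers can be chosen measurably in $v$.

### A.1 Proof of Lemma 1

Fix $v$ and suppress it. By definition, every $\pi$ satisfies
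$$\int(F-M_\lambda^+)\,d\pi\le F(\bar\pi)\le\int(F+M^-_{\lambda'})\,d\pi. \tag{A.1}$$
Point masses show that $M^+_\lambda,M^-_{\lambda'}\ge0$. For $\|w\|_\infty\le L$, let
$$\Phi(w;\pi,\pi')=\int(F+M^-_{\lambda'})\,d\pi'-\int(F-M^+_\lambda)\,d\pi+w^\top(\bar\pi-\bar\pi').$$
By (A.1) and the Lipschitz condition,
$$\max_w\Phi\ge F(\bar\pi')-F(\bar\pi)+L\|\bar\pi-\bar\pi'\|_1\ge0 .$$
The function $\Phi$ is continuous, and affine in $w$ and in $(\pi,\pi')$, on compact convex sets. The minimax theorem therefore gives a single $w$ with $\Phi\ge0$ for all $\pi,\pi'$. Taking point masses,
$$\max_p\{F-M_\lambda^+-w^\top p\}\le\min_p\{F+M_{\lambda'}^--w^\top p\}.$$
The left side is at most $2L$ and the right side is at least $-2L$. Choose $t\in[-2L,2L]$ between them. Then $\ell=w+t\mathbf 1$ has the required properties.

For measurability, use the feasible $\ell$ of smallest Euclidean norm. It is the limit of the minimum-norm solutions under finitely many constraints, taken from a countable dense subset of $\mathcal K$. ∎

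### A.2 Proof of Theorem 1

Let $\Gamma(s)$ be the supremum of $\mathbb E[F(V,Q)-F(V,\bar Q)]$ over pairs with $\mathbb E[Q|V,\bar Q]=\bar Q$ and $\mathbb E\,d_j(V,Q)\le s_j$ for all $j$. It is nondecreasing. It is concave, because two pairs can be mixed by an independent coin. It is finite when $s_j\ge\epsilon_j^2$ for all $j$, because $Q=\bar Q=p(V)$ is then admissible.

Hence $\Gamma$ has a supergradient $\lambda\ge0$ at the point $(2\epsilon_j^2)_j$. Every pair with $\mathbb E[Q|V,\bar Q]=\bar Q$ therefore satisfies
$$\mathbb E[F(V,Q)-F(V,\bar Q)]-\sum_j\lambda_j\mathbb E\,d_j(V,Q)\le\rho(\sqrt2\epsilon)-2\sum_j\lambda_j\epsilon_j^2 .$$
Take $Q\sim\pi_V$ and $\bar Q=\bar\pi_V$, where $\pi_v$ nearly attains $\gamma^+_\lambda(v)$. This gives
$$\mathbb E\gamma^+_\lambda(V)+2\sum_j\lambda_j\epsilon_j^2\le\rho(\sqrt2\epsilon)\le2. \tag{A.2}$$

Since $M^+_\lambda(V,p(V))\ge0$, we have $\mathbb E\gamma_\lambda^+(V)\ge-\sum_j\lambda_j\epsilon_j^2$. So (A.2) implies $\lambda_j\le2n^2$. There is then $\lambda^+\in\mathcal G$ with $\lambda_j\le\lambda_j^+\le2\lambda_j+1/n$ for all $j$. Because $\gamma^+$ is nonincreasing in $\lambda$ and $d_j\le4$,
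$$\mathbb E\,M^+_{\lambda^+}(V,p(V))\le\rho(\sqrt2\epsilon)+4J/n .$$
The same argument applied to $-F$ gives $\lambda^-\in\mathcal G$ with the same bound for $M^-_{\lambda^-}$.

Let $\zeta$ be the largest absolute deviation from its mean among the $|\mathcal G|^2$ averages in (3.2). The mean of the average indexed by $(\lambda,\lambda')$ is $\mathbb E[\ell_{\lambda\lambda'}(V)^\top p(V)]$. Bound the maximum in (3.2) below by taking $\lambda=\lambda^+$, and bound each minimum above by taking $\lambda'=\lambda^-$. Lemma 1 yields
$$-\mathbb EM^+_{\lambda^+}-\zeta\le\hat\psi-\psi\le\mathbb EM^-_{\lambda^-}+\zeta .$$
Each signal is bounded by $3L(V)\le3$, and $\log|\mathcal G|\le CJ\log\log n$. Bernstein's inequality and a union bound give $\mathbb E\zeta\le C(\|L\|\sqrt{\delta_n}+\delta_n)$. ∎

### A.3 Two Lemmas

**Lemma A.1.** *Let $P_V$ be nonatomic. Suppose $\mathcal K$-valued $Q,\bar Q$ satisfy $\mathbb E[Q|V]=\mathbb E[\bar Q|V]$ and, for all $j$,*
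$$\mathbb E\,d_j(V,Q)<\epsilon_j^2,\qquad\mathbb E\,d_j(V,\bar Q)<\epsilon_j'^2.$$
*Then, at every sample size, the worst-case risks of any estimator over $\mathcal P(\epsilon)$ and $\mathcal P(\epsilon')$ sum to at least $|\mathbb E[F(V,Q)-F(V,\bar Q)]|$.*

*If $\bar Q$ is a function of $V$, the second risk may be replaced by the risk at the vertex-supported law with $p(V)=\bar Q$. No condition on $d_j(V,\bar Q)$ is then needed.*

*Proof.* Represent $(V,Q)$ in law as $(V,u(V,\xi))$, with $\xi$ uniform and independent of $V$. Partition the covariate space into $N$ cells of mass $1/N$, and draw independent uniforms $\xi_1,\dots,\xi_N$. On cell $l$, put $p(v)=u(v,\xi_l)$, and let $S$ be the $i$th vertex with probability $p_i(V)$.

Under this prior, the target and the squared errors have means $\mathbb EF(V,Q)$ and $\mathbb E\,d_j(V,Q)$, and variances $O(1/N)$. So the law lies in $\mathcal P(\epsilon)$ with probability tending to one. Build a second prior from $\bar Q$ in the same way. It is a point mass if $\bar Q$ is a function of $V$.

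With probability at least $1-n^2/N$, the sampled covariates occupy distinct cells. Given such covariates, under either prior, the $S_i$ are independent with probabilities $\mathbb E[Q|V=V_i]$. The two distributions of the data therefore differ by at most $n^2/N$ in total variation.

Truncate the estimator $T$ to $[-1,1]$, which cannot increase its risk. Apply $|T-\psi_1|+|T-\psi_2|\ge|\psi_1-\psi_2|$ to the two prior means of the target, and let $N\to\infty$. ∎

**Lemma A.2.** *If $\phi$ is flat, there is $C_0\ge1$ such that*
$$|\phi(\bar\pi)-u|\le C_0\int|\phi-u|\,d\pi$$
*for every probability measure $\pi$ on $\mathcal K$ and every $u\in\phi(\mathcal K)$.*

*Proof.* Let $\Omega$ be the neighborhood in the definition of flatness. The set $\{\phi=u\}$ is both convex and a $C^1$ hypersurface, so it is an open subset of a hyperplane. It is also closed in $\Omega$. It therefore equals the intersection of that hyperplane with $\Omega$. Let $h_u$ be the signed distance to the hyperplane, which is an affine function.

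We claim that $|\phi(p)-u|\asymp|h_u(p)|$ uniformly over $p\in\mathcal K$ and $u\in\phi(\mathcal K)$. Fix a small $\delta>0$.

If $|h_u(p)|\le\delta$, the projection $p'$ of $p$ onto the hyperplane lies in $\Omega$. Moreover $\phi(p')=u$, and $\nabla\phi(p')$ is parallel to $p-p'$. The claim follows because $\nabla\phi$ is uniformly continuous and bounded away from zero on a compact neighborhood of $\mathcal K$.

If $|h_u(p)|>\delta$, both quantities are bounded above, and we need only a lower bound on $|\phi(p)-u|$. Join $p$ to a point of $\mathcal K\cap\{\phi=u\}$. Along this segment $\phi$ is monotone, since it is continuous and its level sets are intervals. So $|\phi(p)-u|$ is at least its value at the point of the segment where $|h_u|=\delta$. That value is bounded below by the first case.

The lemma now follows from $|h_u(\bar\pi)|\le\int|h_u|\,d\pi$. ∎

### A.4 Proof of Theorem 2

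(a) Let $C_0$ be the largest constant in Lemma A.2 over the $\phi_j$. Take any pair admissible for $\rho(\sqrt2\epsilon)$. Lemma A.2 and Jensen's inequality give
$$\mathbb E\,d_j(V,\bar Q)\le C_0^2\,\mathbb E\,d_j(V,Q)\le2C_0^2\epsilon_j^2 .$$
Let $p^*$ come from a law in $\mathcal P(\epsilon)$. Using an independent coin, keep the pair with probability $C_0^{-2}$, and otherwise replace both members by $p^*(V)$. Both new members have expected squared errors at most $3\epsilon_j^2<(2\epsilon_j)^2$, and they have the same conditional mean given $V$.

Lemma A.1 gives $2R_n(2\epsilon)\ge C_0^{-2}\rho(\sqrt2\epsilon)$. Combine this with Theorem 1.

(b) Choose $p_1,p_2\in\mathcal K$ and a convex combination $\bar p$ of them with $\phi(p_1)=\phi(p_2)=u\ne\phi(\bar p)$. Use the constant fit $u$ for $\phi$ and the constant fit $\bar p$ for the coordinates. Set
$$\epsilon=(1/n,2,\dots,2),\qquad\epsilon'=(3,1/n,\dots,1/n).$$
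The constant estimators $F(p_1)$ and $F(\bar p)$ have risk $O(1/n)$ on $\mathcal P(2\epsilon)$ and $\mathcal P(2\epsilon')$, respectively.

Now apply Lemma A.1 with $Q\in\{p_1,p_2\}$ independent of $V$ and of mean $\bar Q=\bar p$. The two worst-case risks sum to at least $|F(p_1)-F(\bar p)|>0$. ∎

## Appendix B: Proofs for Sections 3.3 and 4

Constants in B.1 and B.2 depend only on $c$. Order $\mu_0,\mu_1,\tau$ by their error levels, and call them the first, second and third nuisance.

### B.1 Proof of Theorem 3

*Step 1: candidates.* Work under $P$. Let $\alpha(v)$ be the sum of the absolute errors of the first two fits. Let $\beta(v)$ be the sum of $|\Delta m|$, the absolute error of the first fit, and $1/n$. Then
$$\alpha\le3,\qquad\|\alpha\|\le4a,\qquad\|\beta\|\le5b.$$

Take the pilot $\hat\tau$, $\hat m-\hat\mu_0$ or $\hat\mu_1-\hat m$, according as the first nuisance is $\tau$, $\mu_0$ or $\mu_1$. These estimate $\tau$, $e\tau$ and $(1-e)\tau$, respectively. Let $t(v)$ be the rounded absolute value of the pilot, which is constant on each stratum. Rounding multiplies by a factor in $[1,2]$ or adds at most $1/n$. Hence
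$$\big|t-\kappa|\tau|\big|\le2\beta\quad\text{for some function }\kappa(v)\in[c,2]. \tag{B.1}$$
The same holds under $P^*$, with $\kappa^*,\tau^*,\beta^*$ and $\|\beta^*\|\le3b$.

The outcome candidate $\tilde\mu$ from the first two fits has pointwise error at most $C\alpha$.

The candidate from the first fit and $\hat m$ solves a linear system whose inverse is bounded, because $c\le\hat e\le1-c$. The truth satisfies $m=\mu_0+\hat e\tau-\tau\Delta e$. So the error of this candidate is at most $C(\beta+|\tau||\Delta e|)$, which by (B.1) is at most $C(\beta+t|\Delta e|)$.

Let $\tilde e$ be the propensity score implied by $\tilde\mu$, and put $\tilde\tau=\tilde\mu_1-\tilde\mu_0$. Then
$$|\tilde\tau|\,|\tilde e-e|\le|\hat m-\tilde\mu_0-e\tilde\tau|\le C(\alpha+\beta).$$
Since $t\le C(|\tilde\tau|+\alpha+\beta)$ and $|\tilde e-e|\le1$, it follows that $t|\tilde e-e|\le C(\alpha+\beta)$.

For a stratum $A$, write $\|u\|_A=\|u1_A\|$. Let $q_A=\|\Delta e\|_A$, $a_A=\|\alpha\|_A$ and $b_A=\|\beta\|_A$, and let $t_A$ be the value of $t$ on $A$. We have shown that the best propensity and outcome candidates have errors on $A$ at most $Cf_A$ and $Ch_A$, where
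$$f_A=\min\{q_A,(a_A+b_A)/t_A\},\qquad h_A=\min\{a_A,\ b_A+t_Aq_A\}.$$
Moreover,
$$|h_A-t_Af_A|\le b_A. \tag{B.2}$$
Indeed, if $t_Aq_A\le a_A+b_A$, then $f_A=q_A$ and $h_A$ lies within $b_A$ of $t_Aq_A$. Otherwise $t_Af_A=a_A+b_A$ and $h_A=a_A$.

*Step 2: selection.* Consider either selection problem on $A$. Let $E_l$ be the excess expected squared loss of candidate $l$, restricted to $A$, and let $E_{\min}$ be the smallest.

Suppose $E_l>2E_{\min}$. The loss difference between candidate $l$ and the best candidate has mean at least $E_l/2$ and second moment at most $16E_l$. By Chebyshev's inequality, $l$ is selected with probability at most $64/(nE_l)$. The expected excess loss of the selected candidate is thus at most $2E_{\min}+384/n$. By overlap,
$$\mathbb E\|\check e-e\|_A^2\le C(f_A^2+1/n),\qquad\sum_{w=0}^1\mathbb E\|\check\mu_w-\mu_w\|_A^2\le C(h_A^2+1/n). \tag{B.3}$$

*Step 3: comparison with $\mathcal F$.* On each stratum of positive mass, set $f=f_A/\sqrt{P_V(A)}$ and $h=h_A/\sqrt{P_V(A)}$. Then $f\le1$, $h\le3$, $\|f\|\le2q$ and $\|h\|\le4a$. By (B.2), $\|h-tf\|\le5b$.

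The starred version of (B.1) now gives $\|h-|\tau^*|\kappa^*f\|\le11b$. Thus $(\kappa^*f/11,\,h/11)\in\mathcal F$, and
$$\sum_Af_Ah_A=\mathbb E[fh]\le CB,\qquad\|f\|+\|h\|\le CD. \tag{B.4}$$

*Step 4: conclusion.* By (2.2), the Cauchy–Schwarz inequality, (B.3) and (B.4), the expected $L^1(P_V)$ norm of the conditional bias of $\check\Lambda$ is at most
$$C\sum_A(f_A+n^{-1/2})(h_A+n^{-1/2})\le C\big(B+D\sqrt{H/n}+H/n\big).$$
The signal is Lipschitz in its nuisance values, so also $\mathbb E(\check\Lambda-\Lambda)^2\le C(D^2+H/n)$.

Condition on the validation sample and on the evaluation moderators. The summands in (3.4) are then independent. The first bound controls the expected absolute conditional mean of their average. The second shows that its expected conditional standard deviation is at most $Cn^{-1/2}(D+\sqrt{H/n})$. This proves (3.4). ∎

### B.2 Proof of Theorem 4

Choose $(f,h)\in\mathcal F$ with $\mathbb E[fh]\ge B/2$. Let $\sigma(v)=1$ if $\tau^*(v)\ge0$, and $\sigma(v)=-1$ otherwise. Set $f$ and $h$ to zero on one of the two level sets of $\sigma$, retaining $\mathbb E[fh]\ge B/4$. The pair stays in $\mathcal F$.

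Define
$$(h_1,h_2)=\begin{cases}(h,\,0),&\epsilon_m\ge s_1,\\ \big(|\tau^*|f,\ \big|h-|\tau^*|f\big|\big),&\epsilon_m<s_1.\end{cases}$$
In the first case $b=\epsilon_m$. In the second, $b=s_1\le a$. So in both cases $h_1,h_2\in[0,1]$ and
$$h_1+h_2\ge h,\qquad\|h_1\|\le2a,\qquad\|h_2\|\le s_1,\qquad\big\|h_1-|\tau^*|f\big\|\le\epsilon_m. \tag{B.5}$$

Let $(r_0,r_1)$ be $(0,1)$, $(1,0)$ or $(1,1)$, according as the first nuisance is $\mu_0$, $\mu_1$ or $\tau$. Moving $(\mu_0,\mu_1)$ in this direction leaves the first nuisance unchanged.

Let $\xi$ be an independent random sign and $\theta>0$ a small constant. Put $\eta=-\sigma\,\mathrm{sign}(1-2e^*)$. Define $Q$ by
$$e=e^*+\theta\xi f,$$
$$(\mu_0,\mu_1)=(\mu_0^*,\mu_1^*)-\frac{\theta\xi\sigma h_1}{(1-e)r_0+er_1}(r_0,r_1)+\theta\xi\eta h_2\,(-e,\,1-e).$$
For small $\theta$, the interior conditions ensure $Q\in\mathcal K$.

By (2.1),
$$m-m^*=\theta\xi\sigma(|\tau^*|f-h_1).$$
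The first nuisance moves by at most $\theta h_2$. The second and third move by at most $\theta(h_1/c+h_2)$. By (B.5), for small $\theta$, each of the five changes is dominated by a function of $v$ whose norm is at most half the corresponding level. Hence $\mathbb E\,d_j(V,Q)\le(3\epsilon_j/2)^2<(2\epsilon_j)^2$.

Let $\bar Q=\mathbb E[Q|V]$, and let $\bar P$ be the corresponding law with binary outcome. Its propensity score is $e^*$. Its value of $\mu_1$ is $\mathbb E[e\mu_1|V]/e^*$, and its value of $\mu_0$ is $\mathbb E[(1-e)\mu_0|V]/(1-e^*)$. Therefore
$$\tau(\bar Q)-\mathbb E[\tau(Q)|V]=\frac{\mathrm{Cov}(e,\mu_1|V)}{e^*}+\frac{\mathrm{Cov}(e,\mu_0|V)}{1-e^*}.$$
Substituting the construction, this equals
$$-\sigma\theta^2f\left\{h_1\,\mathbb E\Big[\frac1{(1-e)r_0+er_1}\,\Big|\,V\Big]\Big(\frac{r_1}{e^*}+\frac{r_0}{1-e^*}\Big)+h_2\frac{|1-2e^*|}{e^*(1-e^*)}\right\}.$$
The coefficient of $h_1$ is at least one. The function $h_2$ is nonzero only when $\epsilon_m<s_1$, in which case $|1-2e^*|\ge2c$. So the expression in braces is at least $c(h_1+h_2)\ge ch$.

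Since $\sigma$ is constant where $f>0$,
$$|\mathbb E[\tau(\bar Q)-\tau(Q)]|\ge c\theta^2B/4.$$
Lemma A.1 proves the lower bound.

For the last assertion, each of $e,\mu_0,\mu_1,m$ at $\bar Q$ is a weighted average of its two values at $Q$. These four nuisances therefore obey the same error bounds as under $Q$. Also,
$$\|\tau(\bar Q)-\tau^*\|\le C\theta(\|h_1\|+\|h_2\|)\le C'\theta a.$$
If $\epsilon_\tau\ge\min(\epsilon_{\mu_0},\epsilon_{\mu_1})$, then $\epsilon_\tau\ge a$. So $\bar P\in\mathcal P(2\epsilon)$ for small $\theta$. ∎

### B.3 Proof of Corollary 1

(i) Put $f_0=\min\{q,(a+b)/t\}$ and $h_0=\min\{a,b+tq\}$. Every pair in $\mathcal F$ has $\|f\|\le f_0$ and $\|h\|\le2h_0$. As in (B.2), $|h_0-tf_0|\le b$. So the pair $f=tf_0/|\tau^*|$, $h=h_0$ lies in $\mathcal F$, where we take $f=q$ if $t=0$. Thus $B\asymp f_0h_0$.

The product $f_0h_0$ is the minimum of the three stated terms and $(a+b)(b+tq)/t$. The fourth term is at least $qa$ and can be dropped.

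(ii) Every pair in $\mathcal F$ has $\|h\|\le\varepsilon$ and $\|\tau^*f\|\le2\varepsilon$. Hence
$$\|f\|^2\le P(|\tau^*|\le t)+4\varepsilon^2/t^2 .$$
Taking $t=\varepsilon^{2/(\nu+2)}$ gives the upper bounds.

For the lower bound, let $A=\{|\tau^*|\le t\}$ with this $t$, and set
$$f=\theta\min\{q,\varepsilon^{\nu/(\nu+2)}\}\frac{1_A}{\sqrt{P_V(A)}},\qquad h=\theta\varepsilon\frac{1_A}{\sqrt{P_V(A)}}.$$
For a small constant $\theta$ this pair lies in $\mathcal F$, and $\mathbb E[fh]$ has the stated order.

(iii) On $\{\tau^*=0\}$, the norm of $h$ is at most $b$. On the complement, the norm of $f$ is at most $2(a+b)\le4a$. So $B\le qb+4a^2$.

For the lower bound, use either $(f,h)=(q,b)$ on $\{\tau^*=0\}$ or $(f,h)=(a,a/2)$ on its complement, with zeros elsewhere. ∎
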